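\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, fullpage}

\newcommand{\E}{\mathbf{E}}
\newcommand{\ones}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\avg}{avg}
\let\phi\varphi

\title{The Aggregate Cost of MEV:\\ A Five-Sixths Law for Randomly Assigned Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Angeris, Chitra, Diamandis, and Kulkarni asked for the aggregate cost of miner
extractable value (MEV) when transactions are split among separately ordered
domains. We answer this question when $n$ transactions are assigned
independently and uniformly to $k$ domains, whose lists are then merged without
changing the order of any list. A coalition of $t$ domains reorders its lists
jointly, without seeing the other lists or the randomness of the merge, while
the other domains order at random. For large $n$ and
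$\sqrt n\log^{10}n\le k\le n/2$, the cost of MEV of the best merge rule, against
the worst payoff with values in $[0,1]$, is within a constant factor of
\[
    \min\{1,\ t\,(n/k^2)^{5/6}\log^{1/3}(n/k)\}.
\]
One explicit rule achieves this for all $t$. The lower bound holds for every
$k\le n/2$, even for rules that read the transactions.
\end{abstract}

\section*{Introduction}
Whoever chooses the order of the transactions in a block can profit from the
choice. This profit is known as \emph{miner extractable value}, or
MEV~\cite{daian}. Angeris, Chitra, Diamandis, and Kulkarni~\cite{specter}
measure it by the \emph{cost of MEV}: the payoff of the best ordering minus that
of a uniformly random one. They show that, when one validator orders the entire
block, a payoff with values in $[0,1]$ can have cost as large as $1-1/n!$.

\paragraph{Many domains.} A natural response is to divide the right to order.
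The transactions are split into groups, called \emph{domains}, each domain is
ordered by its own \emph{sequencer}, and the protocol merges the resulting
lists. The open problem that closes~\cite{specter} asks for the aggregate cost
of MEV in such a system. For a protocol designer, this contains two questions.
How many sequencers must collude to recover the power of a single validator? And
how should the lists be merged to make this number large?

\paragraph{Work on MEV.} Obadia et al.~\cite{obadia} formalize cross-domain MEV
and the incentive of sequencers to collude. Chitra~\cite{chitra} studies how
restricting the set of allowed orderings changes the fairness of a payoff.
Mirzaei et al.~\cite{mirzaei} study attacks on protocols with many concurrent
proposers, including a bias caused by the rule that combines their blocks. We
know of no earlier work that optimizes the worst-case cost over merge rules.

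\paragraph{Work on detection.} The closest mathematical results are
Pinsky's~\cite{pinsky06,pinsky07}. If $m$ random cards of a shuffled deck of $n$
are sorted in place, the deck stays asymptotically uniform when $m=o(n^{2/5})$,
and does not when $m/n^{4/9}\to\infty$. In our terms, this concerns one domain,
one strategy, and one merge rule. Bounding the effect of a coalition that may use
any strategy is in the spirit of collective coin flipping~\cite{benor}. We borrow
two tools from the problem of detecting a path in a noisy lattice. The first is
the unpredictable paths of~\cite{bpp,hm}, which were applied to detection
in~\cite{maze}. The second is the quadratic statistic with inverse-distance
weights of~\cite{cz}.

\paragraph{This paper.} We study the case where transactions are assigned to
domains at random. We show that every merge rule is open to one of two attacks,
depending on how widely it spreads each list over the block. We then give a rule
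that balances the two attacks, and prove that no strategy improves on them by
more than a constant factor when $\sqrt n\log^{10}n\le k\le n/2$. For example,
take $n=2k$. About $k^{1/2}$ colluding sequencers suffice for a constant cost of
MEV if the lists are concatenated or uniformly interleaved. Under our rule,
order $k^{5/6}$ are needed, and no rule requires more. As in~\cite{specter}, we
consider only reordering, and not insertion or censorship.

\section{The aggregate cost of MEV}
In this section, we define the cost of MEV of a coalition of domains and state
the main result.

\paragraph{Set up.} Fix $n$ transactions and let $S$ be the set of their
orderings. A value function $f:S\to\mathbf R$ is \emph{normalized} if
$0\le f\le1$. Each transaction is \emph{dealt} to one of $k$ domains,
independently and uniformly at random, and each sequencer submits an ordered
list of the transactions in its domain. A sequencer is \emph{honest} if it
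orders its list uniformly at random, independently of everything else.

\paragraph{Merge rules.} A \emph{merge rule} is any randomized map from the $k$
lists to an ordering $\pi\in S$ that contains each list as a subsequence. The
rule may read the lists, but it is fixed before the value function. Two examples
are \emph{concatenation} of the lists in a random order, and \emph{uniform
interleaving}, which picks uniformly among all allowed orderings.

\paragraph{Aggregate cost.} Let $K$ be a coalition of $t$ domains, and let the
other sequencers be honest. The coalition learns which transactions were dealt
to each of its domains and then chooses its lists $\sigma$ jointly. Write
$F(\sigma)$ for the expected value of $f(\pi)$, over the rest of the deal, the
honest lists, and the randomness of the merge. The \emph{aggregate cost of MEV}
is
\[
    C_K(f)=\E\left[\max_\sigma F(\sigma)-\E_\sigma F(\sigma)\right],
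\]
where the outer expectation is over the deal and $\E_\sigma$ is over uniformly
random orders of the coalition's lists. When $k=t=1$, this is the cost of MEV
of~\cite{specter}. The \emph{worst-case cost} $C_K^\star$ is the supremum of
$C_K(f)$ over normalized $f$.

\paragraph{Assumptions.} A protocol that may ignore the submitted orders can
shuffle the whole block at zero cost~\cite[\S1.3]{specter}, but then its
sequencers have no ordering rights at all. We therefore require the merge to
respect each list. It also matters that $f$ is fixed before the deal. If two
transactions are known to share a domain, then the indicator that the first
precedes the second has cost $1/2$ for that domain under every merge rule.

\subsection{Main result}
Let $m=n/k$ be the mean size of a domain, and set
\[
    \eps=\frac{m^2}{n}=\frac n{k^2},\qquad \Delta=t\,\eps^{5/6}(\log m)^{1/3}.
\]
Logarithms are natural. We write $c$ and $B$ for positive absolute constants,
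which may change from line to line, and $x\asymp y$ if $cy\le x\le By$.

\paragraph{Theorem.} \emph{Let $n$ be sufficiently large and let $k\le n/2$. For
every merge rule and every coalition $K$ of $t\ge1$ domains,}
\begin{equation}\label{eq:lower}
    C_K^\star\ge c\min\{1,\Delta\}\qquad\text{\emph{and}}\qquad
    C_K^\star\ge1-B/\sqrt\Delta.
\end{equation}
\emph{If also $k\ge\sqrt n\log^{10}n$, then there is a merge rule, depending only
on $n$ and $k$, under which every coalition $K$ of any size $t$ satisfies}
\begin{equation}\label{eq:upper}
    C_K^\star\le B\Delta.
\end{equation}

\paragraph{Implications.} In the range where both parts apply, the critical
size of a coalition is
\[
    t^\star=\frac{k^{5/3}}{n^{5/6}\log^{1/3}(n/k)}.
\]
If $t/t^\star\to0$, one rule makes the cost vanish for all normalized payoffs at
once. If $t/t^\star\to\infty$, every rule has worst-case cost $1-o(1)$, just as a
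single validator does. In particular, this happens whenever a constant fraction
of the domains collude. Below $t^\star$, the optimal worst-case cost of a
coalition is within a constant factor of the sum of those of its members. For
$k<\sqrt n\log^{10}n$, the bounds~\eqref{eq:lower} and $C_K^\star\le1$ still
determine the cost up to a power of $\log n$.

\paragraph{Where the exponent comes from.} Suppose that the merge spreads a
typical list over a fraction $\ell$ of the block. If $\ell$ is large, a sequencer
can move chosen transactions a long way forward, and the coalition gains about
$t\ell\sqrt\eps$. If $\ell$ is small, a sequencer controls the order of many
nearby pairs, and the coalition gains about $t\eps\sqrt{(\log m)/\ell}$. Both
equal $\Delta$ when $\ell=(\eps\log m)^{1/3}$.

\section{Lower bounds for every merge rule}
In this section, we prove~\eqref{eq:lower}. The two attacks use only that the
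sizes $b_1,\dots,b_t$ of the attacking domains are multinomial counts from $n$
trials, each of mean $m\ge2$, and that $\eps=m^2/n$.

\subsection{Scores and patterns}
\paragraph{Scores.} Give each transaction an independent uniform \emph{score} in
$[0,1)$, or several such scores. Our value functions depend on the sequence of
scores in the block. In our attacks, a sequencer starts from a uniformly random
list and rearranges it, using only the sequence of scores and its own coins. For
each choice of scores, this gives a fixed value function and a valid strategy.
The average gain of such an attack is therefore a lower bound on $C_K^\star$.

\paragraph{Patterns.} A \emph{slot} is a domain together with a rank in its
list. The \emph{pattern} of a merge consists of the sizes of the domains and the
position of each slot in the block. Given the sizes, the assignment of
transactions to slots starts out uniform and independent of the scores in the
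slots. This remains true after any rearrangement that depends only on those
scores and on independent coins. The merge rule sees only the transactions, so
the attack does not change the distribution of the pattern, and the pattern is
independent of the scores in the slots, given the sizes.

We may therefore fix the pattern. We write $u_y$ for the score at position $y$.
With honest sequencers, $u_1,\dots,u_n$ are independent and uniform. The
\emph{gain} of an attack is the increase in the expected value of $f$, given the
pattern.

\paragraph{Long and short domains.} For a domain of size $b\ge2$, let
$r_0=\lceil b/3\rceil$. Its \emph{middle} consists of the slots with ranks
$r_0,\dots,b+1-r_0$. Call the domain \emph{eligible} if $b\ge\max\{2,m/2\}$.
This has probability at least $1/2$, as a binomial variable with mean $m$ has
median at least $\lfloor m\rfloor$. The middle of an eligible domain has
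$a\ge\max\{2,m/6\}$ slots.

Fix $\ell>0$. An eligible domain is \emph{long} if the first and last slots of
its middle are more than $\ell n$ positions apart, and \emph{short} otherwise.
Let $\phi_1$ and $\phi_2$ be the fractions of the $t$ domains that are long and
short.

\subsection{Two attacks}
\paragraph{Long domains.} The first value function rewards placing low scores
early:
\[
    f_1=\frac{1+\tanh X}{2},\qquad X=n^{-3/2}\sum_{y=1}^n y\,(u_y-1/2).
\]
For each $r\le r_0$, a sequencer swaps the transactions of ranks $r$ and $b+1-r$
if the first has the larger score. We claim that
\begin{equation}\label{eq:long}
    \text{gain}_1\ge c\,\phi_1\min\{1,\,t\ell\sqrt\eps\}.
\end{equation}

\paragraph{Proof.} Swapping scores $u>u'$ at distance $d$ raises $X$ by
$n^{-3/2}d(u-u')$, so $X$ never falls. The sum of $(u-u')_+$ over the $r_0$ pairs
of a domain has mean $r_0/6$ and is at most $r_0$. It is therefore at least
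$r_0/12$ with probability at least $1/12$, in which case a long domain raises $X$
by at least $\ell\sqrt\eps/72$. By the same reasoning, at least $\phi_1t/24$
domains do so with probability at least $1/24$. Before the attack $\E X^2\le1$,
so $|X|\le7$ except with probability $1/49$. Both events hold with probability
at least $1/48$, and then $f_1$ rises by at least
$c\min\{1,\phi_1t\ell\sqrt\eps\}$.

\paragraph{Short domains.} Now view the scores as points on a circle of length
one, with differences in $(-1/2,1/2]$. Let $0<\gamma\le10^{-4}$ be a constant,
chosen below, and define
\[
    \Lambda=\frac{52\ell n}\gamma,\qquad W^2=2n\Lambda\log m,\qquad
    h_d(z)=\frac1z\,\ones[\gamma/m\le|z|\le\gamma]\,\ones[d\le\Lambda|z|].
\]
The second value function rewards nearby pairs whose scores increase slightly:
\[
    f_2=\frac{1+\sin X}2,\qquad X=\frac1W\sum_{y<y'}h_{y'-y}(u_{y'}-u_y).
\]
Each sequencer cuts the circle at an independent uniform point and sorts the
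middle of its list by score, starting from the cut. Setting
\[
    \Delta_2=\frac{tm^2\log m}{W}=t\eps\sqrt{\frac{\gamma\log m}{104\,\ell}},
\]
we claim that
\begin{equation}\label{eq:short}
    \text{gain}_2\ge\frac{\phi_2\Delta_2}{576}-\mathcal E,\qquad
    \E\,\mathcal E\le\gamma\Delta_2+B_\gamma(\Delta_2^2+t\eps).
\end{equation}
Here $\mathcal E\ge0$ is a nondecreasing function of $b_1,\dots,b_t$ alone, and
$B_\gamma$ depends only on $\gamma$.

\paragraph{Proof.} Split the positions into \emph{parts}: one for each attacked
middle, and one for each remaining, or \emph{outside}, position. With or without
the attack, the parts have independent scores, and each single score is uniform
because the cut is uniform. Since $h_d$ is odd, the sum of the terms joining two
parts has mean zero given either part. These sums are therefore mutually
orthogonal.

Write $X=X_0+Y$, where $X_0$ contains the terms with both positions outside. As
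$\sum_{d\ge1}\int h_d^2\le2\Lambda\log m=W^2/n$, we have $\E X_0^2\le1$, so
$1/2\le\E\cos X_0\le1$. The mean of $Y$ given the outside scores comes only from
terms within a middle. It is thus a constant, which is zero without the attack.
Taylor's theorem now gives
\begin{equation}\label{eq:taylor}
    2\,\text{gain}_2\ge(\E\cos X_0)(\E Y)-Q,
\end{equation}
where $\E Y$ is taken under the attack and $Q$ is any upper bound on $\E Y^2$
that holds both with and without it.

To estimate $\E Y$, take an ordered pair of transactions in a middle of size $a$,
and condition on the second score exceeding the first by
$z\in[\gamma/m,\gamma]$. The cut falls between them with probability $z$, and
only then is their term negative. Integrating over $z$, the negative terms of
this middle have total expected size at most $\gamma a(a-1)$.

Now suppose that the domain is short. Measure scores from the cut, so that the
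first score $v$ is uniform. Let $w_1<\dots<w_{a-2}$ be the other scores in the
middle, with $w_0=0$ and $w_{a-1}=1$. If the pair is not cut, it straddles the
gap between the $i$th and $(i+1)$st middle slots only when $w_{i-1}-z<v<w_i$.
This has probability at most $z+1/(a-1)\le13z/\gamma$. The gaps have total length
at most $\ell n$, so, by Markov's inequality, the pair is uncut and more than
$\Lambda z$ positions apart with probability at most $1/4$. Its term therefore
equals $1/z$ with probability at least $1/2$. The positive terms of this middle
have expected sum at least $a(a-1)(\log m)/2\ge m^2(\log m)/144$. It follows that
\[
    (\E\cos X_0)(\E Y)\ge\frac{\phi_2\Delta_2}{288}
    -\frac\gamma W\sum_jb_j(b_j-1).
\]

It remains to find $Q$. Let $\kappa(z)=|z|^{-1}\ones[\gamma/m\le|z|\le\gamma]$, so
that $|h_d|\le\kappa$. Among $N$ independent uniform scores, the differences of
distinct pairs are pairwise independent. The sum of $\kappa$ over all pairs,
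which does not depend on their order, thus has second moment at most
$B_\gamma(N^4\log^2m+N^2m)$. This bounds the terms within one middle and those
between two middles. By orthogonality and Cauchy--Schwarz, the terms joining the
$j$th middle to the outside have a sum with second moment at most $2b_j^2W^2/n$.
Using orthogonality for the sums that join different parts, and Cauchy--Schwarz
for the $t$ sums within a middle, we may take
\[
    Q=\frac{B_\gamma}{W^2}\sum_{j,j'=1}^t\left((b_j+b_{j'})^4\log^2m
    +(b_j+b_{j'})^2m\right)+\frac Bn\sum_{j=1}^tb_j^2.
\]
Since $\E\,b_j(b_j-1)\le m^2$ and $\E\,b_j^4\le Bm^4$,
inequality~\eqref{eq:taylor} gives~\eqref{eq:short}.

\subsection{Combining the attacks}
\paragraph{Small coalitions.} Take $\ell=(\eps\log m)^{1/3}$, so that
$t\ell\sqrt\eps=\Delta$ and $\Delta_2=\Delta\sqrt{\gamma/104}$. Fix $\gamma$ so
small that, for $\Delta\le1$, the right side of~\eqref{eq:long} is at least
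$\phi_1\Delta_2/576$. Give each transaction two independent scores, one for each
attack, let $f=(f_1+f_2)/2$, and let the coalition choose its attack by a fair
coin. By symmetry, $f$ has mean $1/2$ with honest sequencers. Each attack leaves
the other's scores independent and uniform, so
\begin{equation}\label{eq:combined}
    \text{gain}\ge\frac{(\phi_1+\phi_2)\Delta_2}{2304}-\frac{\mathcal E}4.
\end{equation}
Here $\phi_1+\phi_2$ is the fraction of eligible domains, which has mean at least
$1/2$. Also $t\eps\le B\eps^{1/6}\Delta$ and $\eps\le B\Delta^{6/5}$. There is
therefore a constant $c_0>0$ such that the right side of~\eqref{eq:combined} has
mean at least $c\Delta$ whenever $\Delta\le c_0$. This proves~\eqref{eq:lower}
for $\Delta\le c_0$, where its second inequality is trivial.

\paragraph{Large coalitions.} If $\Delta>c_0$, we split the coalition into $G$
disjoint \emph{teams}, each with its own value of $\Delta$ in $[c_0/2,c_0]$. Let
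$\psi(x)=(x^2/n)^{5/6}(\log x)^{1/3}$. If $\psi(m)\le c_0$, we form teams of
$\lfloor c_0/\psi(m)\rfloor$ domains. Otherwise, since $n$ is large, there is an
$m'\in[2,m]$ with $\psi(m')=c_0$. Each sequencer then deals its transactions
independently into $\lfloor m/m'\rfloor$ virtual domains of mean size $m'$, plus a
remainder, and concatenates their lists. Each virtual domain is a team, so
$G=t\lfloor m/m'\rfloor$, while $\Delta\le Bt(m/m')^2$. In both cases
$G\ge\max\{1,c\sqrt\Delta\}$. Using one team gives the first inequality
in~\eqref{eq:lower}.

For the second, give each team its own independent scores and coins, and let
$f^{(1)},\dots,f^{(G)}$ be the resulting value functions. Given the pattern,
these are independent, since one team's rearrangements do not affect the
distribution of another team's scores. Gains are at least $-1$,
so~\eqref{eq:combined} remains true with $\mathcal E/4$ replaced by
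$\min\{\mathcal E/4,2\}$. It is then a difference of two bounded nondecreasing
functions of the team's sizes, with mean at least a constant $c_1>0$.
Nondecreasing functions of disjoint sets of multinomial counts have nonpositive
covariance~\cite{na}, so the average of these $G$ lower bounds has variance at
most $B/G$. By Chebyshev's inequality, the normalized value function
\[
    \ones\left[\frac{f^{(1)}+\dots+f^{(G)}}G\ge\frac{1+c_1}2\right]
\]
has mean at most $B/G$ with honest sequencers, and at least $1-B/G$ under the
attack. This completes the proof of~\eqref{eq:lower}.

\subsection{Examples}
\paragraph{The two natural rules.} Let $n=2k$. Under uniform interleaving, a
domain is long for $\ell=1/2$ with probability at least $c$. Under concatenation,
every domain of size two is short for $\ell=1/n$, and this size has probability
at least $1/4$. We apply~\eqref{eq:long} in the first case, and~\eqref{eq:short},
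with at most $c\sqrt k$ attacking domains, in the second. Both give
$C_K^\star\ge c\min\{1,t/\sqrt k\}$, while the optimum is of order
$\min\{1,t/k^{5/6}\}$.

\paragraph{Few domains.} Some lower bound on $k$ is needed in~\eqref{eq:upper}.
For $\ell=1$, every eligible domain is short. If $t=1$ and $\eps\sqrt{\log n}$ is
a small constant, then~\eqref{eq:short} gives $C_K^\star\ge c$ for every rule,
although $\Delta\to0$.

\section{An optimal merge rule}
In this section, we define the rule and prove~\eqref{eq:upper}. The rule gives
each list a short window at a random place in the block, and plays the list at an
unpredictable speed within that window.

\subsection{Definition}
\paragraph{Clocks.} Set $\ell=1/\lceil(\eps\log m)^{-1/3}\rceil$ and
$\eta=1/\log n$. Draw, independently, a starting time $Z$ with density
$p(z)=30z^2(1-z)^2$ on $[0,1]$, a speed $V$ uniform on $[1/2,1]$, and a variable
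$\zeta_A$ uniform on $[0,1]$ for each dyadic interval $A\subseteq[0,1)$. Following
the dyadic construction of~\cite{hm}, define the \emph{clock}
\[
    \Phi(u)=Z+\frac{\ell V}2\int_0^u
    \Big(1+(1-2^{-\eta})\sum_{A\ni x}|A|^\eta\zeta_A\Big)\,dx,
    \qquad0\le u\le1.
\]
Its slope lies in $[\ell/4,\ell]$. So, for uniform $U$, the density $\lambda$ of
$\Phi(U)$ given the clock is supported in $[Z,Z+\ell]$, is at most $4/\ell$, and
is at least $1/\ell$ on $[Z,Z+\ell/4]$.

\paragraph{The rule.} Draw an independent clock $\Phi$ for each domain. If the
domain has $b$ transactions, draw $b$ independent uniform points in $[0,1]$ and
sort them as $U_1<\dots<U_b$. Give the transaction of rank $r$ the
\emph{timestamp} $\Phi(U_r)$, and sort the block by timestamp. This respects
every list. The rule looks only at the lengths of the lists, so its output is
uniform when all sequencers are honest.

\subsection{Basic bounds}
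Fix any strategy of the coalition. It suffices to show that the resulting
ordering is within total variation distance $B\Delta$ of uniform. We may assume
that $\Delta\le1$. Since $k\ge1/\eps$ and $n$ is large, our hypotheses give
\[
    \log^2n\le\eps^{-1/10},\qquad t\le B\eps^{-5/6}\le k/2,\qquad
    c\eps^{1/3}\le\ell\le\eps^{0.31},\qquad t\ell\sqrt\eps\asymp\Delta.
\]
In particular, $\eps\to0$ as $n\to\infty$.

\paragraph{Trimming the ends.} Let $x_0$ be the smallest multiple of $\ell$ that
is at least $\eps^{5/18}$, so that $\ell=o(x_0)$. From now on, we condition each
of the coalition's starting times to lie in $[x_0,1-x_0]$, and write $\tilde p$
for the conditional density. This costs at most $Btx_0^3\le B\Delta$ in total
variation. The coalition's timestamps now lie in $I=[x_0,1-x_0+\ell]$.

Cut $[x_0,1-x_0]$ into \emph{cells} of length $\ell$, and let $q_i$ be the
probability of cell $i$ under $\tilde p$. We have $q_i\asymp\ell p(x)$ for all
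$x$ within $2\ell$ of the cell. Adjacent cells thus have comparable
probabilities, and
\begin{equation}\label{eq:cells}
    q_i\ge c\ell x_0^2\ge c\eps^{8/9},\qquad
    \sum_i\frac1{q_i}\le\frac B{\ell^2x_0}\le B\eps^{-17/18}.
\end{equation}

\paragraph{The honest domains.} Condition on the clocks of the $k-t$ honest
domains, and let $\nu$ be the average of their densities $\lambda$. The
transactions outside the coalition then have independent timestamps with density
$\nu$. If all $n$ transactions had such timestamps, the ordering would be uniform.
We will therefore compare the true distribution of the timestamps with
$\nu^{\otimes n}$.

We need two facts about $\nu$. First, except with probability $\eps$,
\begin{equation}\label{eq:floor}
    \nu(x)\ge cp(x)\quad\text{for all }x\in I.
\end{equation}
To see this, cut $[0,1]$ into intervals of length $\ell/8$. For $x\in I$, one of
these lies in $[x-\ell/4,x]$. The expected number of honest starting times in it
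is at least $ck\ell p(x)\ge c\eps^{-1/9}$, and each adds at least $1/(k\ell)$ to
$\nu(x)$. Chernoff's bound and a union bound over the intervals
give~\eqref{eq:floor}.

Second, let $\bar\nu=\E\nu$ and
$\Xi=\int_I(\nu-\bar\nu)^2/p+\int_{\mathbf R\setminus I}\nu$. The variance of
$\nu(x)$ is at most $8\bar\nu(x)/(k\ell)$, and $\bar\nu\le Bp$ on $I$, so
$\E\,\Xi\le B/(k\ell)+Bx_0^3\le B\ell^2$. Hence
\begin{equation}\label{eq:beta}
    \beta=\sqrt{\eps(\ell^2+\Xi)}\quad\text{satisfies}\quad
    \beta^2\ge c\eps^{5/3}\quad\text{and}\quad\E[t\beta]\le B\Delta.
\end{equation}
It is now enough to fix a $\nu$ satisfying~\eqref{eq:floor} and bound the total
variation distance from $\nu^{\otimes n}$ by $Bt\beta$. We may assume that
$t\beta\le1$. Norms and inner products below are those of $L^2$ of a power of
$\nu$.

\paragraph{Marginals.} Consider a coalition domain of size $b$ and a set $R$ of
$d$ ranks. Let $g_R$ be the joint density of their timestamps with respect to
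$\nu^{\otimes d}$, and let $g_{R,i}$ be the same density given that $Z$ lies in
cell $i$. Let $\hat g_R$ be the orthogonal projection of $g_R$ onto the functions
with mean zero in each variable, with $\hat g_\emptyset=1$. The marginals of $g_R$
are the $g_{R'}$ with $R'\subseteq R$, so its orthogonal (Hoeffding)
decomposition~\cite{hoeffding} is $g_R=\sum_{R'\subseteq R}\hat g_{R'}$.

Averaging over all sets $R$ of size $d\le b$, we claim that
\begin{align}
    \eps^d\avg_R\|g_{R,i}\|^2&\le d!\,(B\eps^{0.9}/q_i)^d
    &&\text{for all }d\ge1,\label{eq:crude}\\
    \eps^d\avg_R\|\hat g_R\|^2&\le B\beta^2(1+b/m)
    &&\text{for }1\le d\le200.\label{eq:fine}
\end{align}

\paragraph{Proof.} Condition on the points $U_r$ for $r\in R$, and let
$\delta_1,\dots,\delta_{d-1}$ be the lengths of the gaps between consecutive ones.
The $a$th gap contains a dyadic interval $A$ with $|A|\ge\delta_a/4$. Among the
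first timestamp and the $d-1$ increments, $\zeta_A$ affects only the $a$th
increment, with a coefficient of at least $c\ell\eta\delta_a^{1+\eta}$. The
starting time affects only the first timestamp and has density at most $B/\ell$
on its cell. Also $\nu\ge cq_i/\ell$ wherever these timestamps can fall. Their
conditional density with respect to $\nu^{\otimes d}$, and so also its squared
norm, is therefore at most
\[
    (B/q_i)^d\prod_{a=1}^{d-1}\eta^{-1}\delta_a^{-1-\eta}.
\]
Let $e_1,\dots,e_{d-1}$ be the differences of consecutive ranks in $R$, and let
$\alpha=(1+\eta)/2\le3/4$. The gaps have a Dirichlet distribution, so
\[
    \E\prod_a\delta_a^{-\alpha}
    =\frac{\Gamma(b+1)}{\Gamma(b+1-\alpha(d-1))}
    \prod_a\frac{\Gamma(e_a-\alpha)}{\Gamma(e_a)}\le\prod_aB(b/e_a)^\alpha.
\]
By Minkowski's inequality and $b^\eta\le e$, we get
$\|g_{R,i}\|^2\le(B/q_i)^d\prod_a(b\log n)/e_a$. Summing over the first rank and
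the $e_a$ gives at most $(Bb\log^2n/q_i)^d$. Dividing by
$\binom bd\ge b^d/(e^dd!)$ proves~\eqref{eq:crude}.

For~\eqref{eq:fine}, note that $g_R=\sum_iq_ig_{R,i}$, and that the terms for
nonadjacent cells have disjoint supports. Hence
\begin{equation}\label{eq:sum}
    \|\hat g_R\|^2\le\|g_R\|^2\le2\sum_iq_i^2\|g_{R,i}\|^2.
\end{equation}
If $3\le d\le200$, then~\eqref{eq:cells}, \eqref{eq:crude}, and~\eqref{eq:sum}
bound the left side of~\eqref{eq:fine} by
$B\eps^{2.7}\sum_i1/q_i\le B\eps^{5/3}$, which is at most $B\beta^2$.

If $d=2$, we repeat the argument above using the speed $V$ in place of $\zeta_A$.
The increment has density at most $B/(\ell\delta_1)$, which gives
$\|g_{R,i}\|^2\le Bb/(q_i^2e_1)$. There are at most $1/\ell$ cells, so the left
side of~\eqref{eq:fine} is at most $B\eps^2(\log b)/\ell$. This suffices, because
$\log b\le\log m+b/m$ and $\eps^2(\log m)/\ell\asymp\eps\ell^2$.

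If $d=1$, the timestamp has a Lebesgue density $\rho$ that is a mixture of shifts
$\tilde p(x-s)$ with $0\le s\le\ell$. Likewise, $\bar\nu$ is a mixture of shifts
$p(x-s)$. On $I$ we have $p(x-s)\asymp p(x)$ and, since $|p'|\le B\sqrt p$, also
$|p(x-s)-p(x)|\le B\ell\sqrt{p(x)}$. Moreover
$\int_0^1(\tilde p-p)^2/p\le Bx_0^3$. By convexity and~\eqref{eq:floor},
\[
    \|\hat g_R\|^2=\int\frac{(\rho-\nu)^2}\nu\le B(\ell^2+x_0^3+\Xi)
    \le B\beta^2/\eps.
\]
This completes the proof of~\eqref{eq:fine}.

\subsection{Coalitions and overlap graphs}
We now pass from one domain to the whole coalition, using a second moment
argument in which a rare event is removed.

\paragraph{Crowding.} Call cell $i$ \emph{crowded} if it contains more than
$q_i\eps^{-0.89}$ of the coalition's starting times. This threshold is at least
$c\eps^{-0.001}$ by~\eqref{eq:cells}, and it is more than $2e$ times the mean
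$tq_i$. By Chernoff's bound, some cell is crowded with probability at most
$\eps^2$.

Let $D$ be the deal and let $\iota$ list the cells of the coalition's starting
times. Given these, the density $L_{D,\iota}$ of all timestamps with respect to
$\nu^{\otimes n}$ is a product with one factor for each coalition domain. Set
\[
    L=\E\,L_{D,\iota},\qquad
    \tilde L=\E\big[L_{D,\iota}\,\ones[\text{no cell is crowded}]\big].
\]
We will show that
\begin{equation}\label{eq:second}
    \|\tilde L\|^2\le\exp(Bt^2\beta^2).
\end{equation}
This finishes the proof. Indeed, $L-\tilde L$ is nonnegative with mean at most
$\eps^2$, so
\[
    \int|L-1|\,d\nu^{\otimes n}\le\eps^2+\big(\|\tilde L\|^2-1+2\eps^2\big)^{1/2}
    \le Bt\beta,
\]
and~\eqref{eq:upper} follows from~\eqref{eq:beta}.

\paragraph{The overlap graph.} Write $\|\tilde L\|^2$ as an expectation over two
independent copies $(D,\iota)$ and $(D',\iota')$. Form a bipartite multigraph
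with a copy of $K$ on each side. Each transaction dealt to the coalition in both
copies is an edge, joining its domain under $D$ on the left to its domain under
$D'$ on the right. For a set $J$ of edges and a vertex $v$, let $R_v(J)$ be the
set of ranks, in the list of $v$, of the edges of $J$ at $v$.

In $\langle L_{D,\iota},L_{D',\iota'}\rangle$, integrate out the timestamps of all
transactions that are not edges. What remains is a product of nonnegative
factors, one for each connected component. Call a connected multigraph
\emph{small} if it has at most $200$ edges, and \emph{large} otherwise. We weaken
the crowding condition, requiring only that neither side of a large component
crowds a cell by itself. This can only increase the expectation, and it lets us
average over the cells separately in each component.

For a small component $H$, the averaged factor is the inner product of
$\prod_vg_{R_v(H)}$ over the left vertices with the same product over the right
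vertices. By the orthogonal decomposition and Cauchy--Schwarz, it is at most
$\sum_{J\subseteq H}\prod_v\|\hat g_{R_v(J)}\|$. For a large component, call an
assignment of cells to its vertices \emph{admissible} if it meets the weakened
condition and gives neighboring vertices equal or adjacent cells. Other
assignments contribute zero. Define
\[
    \omega(H)=\begin{cases}
        \prod_v\|\hat g_{R_v(H)}\| & H\text{ small}\\[2pt]
        \sum_{\iota\text{ admissible}}\prod_vq_{\iota_v}\|g_{R_v(H),\iota_v}\|
        & H\text{ large}.
    \end{cases}
\]
By Cauchy--Schwarz, the averaged factor of a large component is at most
$\omega(H)$. Multiplying out and adding nonnegative terms, we get
\begin{equation}\label{eq:expansion}
    \|\tilde L\|^2\le\E\sum_J\ \prod_{H\text{ a component of }J}\omega(H),
\end{equation}
where $J$ ranges over all sets of edges of the overlap graph.

\paragraph{Removing the strategy.} Fix a multigraph on the two copies of $K$,
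with $s$ edges, edge multiplicities $\mu_e$, and degrees $d_v$. The expected
number of sets $J$ that form this multigraph is
\[
    \frac{n(n-1)\cdots(n-s+1)}{k^{2s}\prod_e\mu_e!}\le\frac{\eps^s}{\prod_e\mu_e!}.
\]
Their contribution to~\eqref{eq:expansion} is this number times an expectation
in the following experiment: choose $s$ distinct transactions uniformly, deal
them as the multigraph prescribes, and deal the others as usual.

In this experiment, given $D$, the chosen transactions form independent uniform
subsets of the left domains, of sizes $d_v$. The lists are a function of $D$. So,
\emph{whatever the strategy}, the sets $R_v(J)$ on the left are independent and
uniform given $D$. The sizes of these domains are $b_v=d_v+N_v$, where the $N_v$
are multinomial counts, and $\E\prod_{v\in T}N_v\le m^{|T|}$ for every set $T$ of
left vertices. Hence $\E\prod_{v\in T}(1+b_v/m)\le B^{|T|}$ if all degrees in $T$
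are at most $200$. The same holds on the right.

For each fixed assignment of cells, we separate the two sides by
Cauchy--Schwarz and apply~\eqref{eq:crude} and~\eqref{eq:fine}. Since
$\eps^s=\prod_v\eps^{d_v/2}$, the contribution of the multigraph is at most the
product, over its components $H$, of
\[
    w(H)=\begin{cases}
        \prod_vB\beta & H\text{ small}\\[4pt]
        \dfrac{\prod_v\sqrt{d_v!}}{\prod_e\mu_e!}\displaystyle
        \sum_{\iota\text{ admissible}}\prod_vq_{\iota_v}
        (B\eps^{0.9}/q_{\iota_v})^{d_v/2} & H\text{ large}.
    \end{cases}
\]
A multigraph is determined by its set of components, so
\[
    \|\tilde L\|^2\le\prod_H(1+w(H))\le\exp\sum_Hw(H),
\]
where $H$ ranges over the connected multigraphs, with at least one edge, whose
vertices lie in the two copies of $K$.

\paragraph{Small components.} A small $H$ has $j$ vertices for some
$2\le j\le201$, and there are at most $Bt^j$ of these. Since $t\beta\le1$, their
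total weight is at most $Bt^2\beta^2$.

\paragraph{Large components.} By the arithmetic--geometric mean inequality and
the symmetry between the sides, we may replace $\prod_v\sqrt{d_v!}$ by the
product of $d_v!$ over the left vertices. Divided by $\prod_e\mu_e!$, this counts
the ways to write the neighbors of each left vertex in a sequence, with
multiplicity. We sum over multigraphs with $s$ edges that are equipped with such
sequences and with admissible cells. Each vertex in cell $i$ has weight $q_i$.
Each edge has weight at most $B\eps^{0.9}/q_i$, where $i$ is the cell of either
endpoint.

Identify the edges with the $s$ entries of the sequences, and choose a spanning
tree rooted at a left vertex. Record its shape as an ordered tree, with the
children of each left vertex ordered as in its sequence. Also record the length
of each sequence, and whether each entry leads to a parent, leads to a child, or
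is not in the tree. There are at most $B^s$ such records. What remains to be
specified is the domain and cell of each vertex, and the right endpoint of each
entry outside the tree.

Given the vertices and their cells, an entry outside the tree whose left endpoint
is in cell $i$ has at most $Bq_i\eps^{-0.89}$ possible right endpoints, by
admissibility. It thus contributes a factor of at most $B\eps^{0.01}$. A vertex
other than the root has at most $t$ choices of domain and, given the cell of its
parent, three choices of cell. Together with the edge to its parent, it
contributes at most $Bt\eps^{0.9}\le B\eps^{0.01}$. The root contributes
$t\sum_iq_i=t$. The large components therefore have total weight at most
\[
    t\sum_{s>200}(B\eps^{0.01})^s\le Bt\eps^2\le Bt^2\beta^2.
\]
This proves~\eqref{eq:second}, and with it the theorem.

\section{Conclusion}
We found the order of the optimal worst-case aggregate cost of MEV for randomly
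assigned domains, for every coalition size, when $n$ is large and
$\sqrt n\log^{10}n\le k\le n/2$. In this model, dividing the right to order
protects all bounded payoffs against coalitions much smaller than $t^\star$, and
no merge rule gives such protection against much larger ones. An optimal rule
lies between concatenation and uniform interleaving: it spreads each list over a
fraction of order $((n/k^2)\log(n/k))^{1/3}$ of the block.

\paragraph{Future work.} Our results are asymptotic, and the constants in the
proofs are far too large to guide the choice of parameters for a real block.
Sharper constants would be useful. It would also be interesting to allow domains
that are determined by the contracts a transaction touches, or sequencers that
can insert and censor transactions. For contract-based domains, the example with
cost $1/2$ above shows that one must restrict the class of value functions.

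\end{document}
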